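# Self-generated oscillations carry high-dimensional dynamics through one feedback loop in stable random networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In reservoir computing with output feedback, a large random network is reshaped through one scalar signal. We determine how much dynamics this channel can carry in the standard continuous-time model: $N$ tanh units, Gaussian connectivity of fixed strength $0<g<1$, and one linear readout fed back through random weights.

With probability tending to one, the network can emulate every autonomous rate network with $d=\exp(c\sqrt{\log N\log\log N})$ units and weights of size at most $d$. Emulation means that linear decoders track a path obeying the target equations up to an error $1/d$, for all time and under weak noise. The readout and decoders have norm at most one, and are found by ridge regression on a designed set of open-loop trials.

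This size is optimal up to the constant $c$. If the network starts from rest, its activity stays bounded, and the decoders have polynomial norm, no feedback signal does better. By comparison, a linear reservoir with a readout of polynomial norm sustains only $O(\log N)$ modes. The non-linear network attains its capacity by generating fast oscillations and using their products as carriers.

## 1 Introduction

Neural circuits contain many more units than the loops that control them contain signals. Feedback networks are the simplest model of this situation. A random reservoir is left untouched, one linear readout is trained, and the output is returned to the reservoir as its input [1, 2]. What is lost by training this one loop instead of the whole connectivity?

Susman, Mastrogiuseppe, Brenner and Barak [3] approached the repertoire of feedback networks through the internal representation of the signal in the loop. For a linear reservoir and a sinusoidal target, they computed this two-dimensional representation and showed that its quality predicts performance. Their simulations pointed to the same principle in non-linear reservoirs, whose analysis they left open.

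Other work gives two contrasting pictures. Suitable circuits with freely chosen non-linear feedback are universal in the absence of noise [4], and a reservoir with one feedback channel per target variable can be programmed to imitate another network [5]. A single linear loop around a random reservoir looks much weaker. Existing theories concern fixed points and simple oscillations [6, 7, 8]. Several eigenvalues can be placed with one loop [9], but the required readout grows exponentially with their number [7]. Dimension bounds based on the rank of the connectivity [10] give no restriction for a full-rank reservoir. To our knowledge, the number of variables that one loop can control in a non-linear random network has not been determined.

In this work we show that this number is $\exp\Theta(\sqrt{\log N\log\log N})$, for tanh reservoirs with $0<g<1$ and emulation in the sense of Section 2.1. It exceeds every power of $\log N$ and falls short of every power of $N$.

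As in [3, 6], we first study the open loop. We describe the representation of every input that keeps the activity small, and show that ridge regression can extract products of its coordinates. We then close the loop and use these products to multiplex many variables onto the scalar channel. Finally, we bound the size of the representation over all inputs with bounded activity. This gives a matching limit that is independent of the learning algorithm.

## 2 Results

### 2.1 Capacity of a single feedback loop

We study the model of [3] with an added perturbation:

$$\dot x=-x+J\Phi(x)+m\,u(t)+\xi(t),\qquad \Phi=\tanh. \tag{1}$$

The entries $J_{ij}\sim\mathcal N(0,g^2/N)$ and $m_i\sim\mathcal N(0,1)$ are independent, and $0<g<1$ is fixed. In closed loop, $u=n^\top\Phi(x)$.

We write $L=\log N$ and $\gamma=(1+g)/2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A *perturbation* is any measurable $\xi$ with $\|\xi(t)\|\le 1/L$. A *cue* is an input $u$ applied to the network at rest ($x=0$) during a finite interval ending at $t=0$. "With high probability" refers to $J$ and $m$ as $N\to\infty$. All inequalities are meant for large $N$.

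**Definition.** The reservoir *emulates size $d$* if, for every $W\in[-d,d]^{d\times d}$, there are a readout $n$ and a decoder $D\in\mathbb R^{d\times N}$, both of norm at most one, with the following property. For every $y_0\in[-1,1]^d$ there is a cue such that, if the loop is closed at $t=0$, then under every perturbation:

1. $\|x(t)\|\le\sqrt N$ during and after the cue;
2. some differentiable path $y(t)$ satisfies, for all $t\ge0$,

$$\|y(0)-y_0\|_\infty\le\tfrac1d,\qquad \|\dot y+y-W\Phi(y)\|_\infty\le\tfrac1d,\qquad \|D\Phi(x)-y\|_\infty\le\tfrac1d .$$

The decoder only observes the network and is not fed back. The *capacity* $d_N$ is the largest size that the reservoir emulates.

**Theorem 1.** *Fix $0<g<1$. There are constants $c,C>0$ such that, with high probability,*

$$\boxed{\;\exp\big(c\sqrt{\log N\log\log N}\big)\le d_N\le\exp\big(C\sqrt{\log N\log\log N}\big).\;}$$

*The lower bound is achieved by ridge regression on $N^{o(1)}$ open-loop trials. The trial inputs, the regression labels and the cues do not depend on $J$ or $m$.*

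*For any fixed $B$, the upper bound remains true, with $C=C(g,B)$, if we require only $\xi=0$, allow any $n$, and allow $\|D\|\le N^B$ and $\|x\|\le L\sqrt N$.*

Non-linearity is essential here. Take $\Phi(x)=x$ and $\|n\|\le N^B$. The eigenvalues of $J+mn^\top$ with $|\lambda|\ge1$ are zeros of $1-n^\top(\lambda-J)^{-1}m$. By Appendix 4.1, this function is analytic for $|\lambda|>\gamma$, equals one at infinity, and is $O(N^{B+1})$ on $|\lambda|=\sqrt\gamma$. Jensen's formula then allows only $O(\log N)$ non-decaying modes, in line with the calculation in [7].

We derive the lower bound in Theorem 1 from a statement about polynomial targets.

**Theorem 2.** *Fix $0<g<1$. There is an integer $K=\exp\Theta(\sqrt{L\log L})$ for which the following holds with high probability. Let $P:\mathbb R^K\to\mathbb R^K$ be any odd polynomial map of degree at most three, with coefficients in $[-K,K]$. There are a readout $n$ and a decoder $D$ of norm at most $N^{-1/4}$ and, for each $y_0\in[-1,1]^K$, a cue of duration less than two, with the following property. Under every perturbation, there is a path $y(t)$ such that the closed loop satisfies $\|x\|_\infty\le1$ and*

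$$\|y(0)-y_0\|_\infty\le\tfrac1K,\qquad\|\dot y-P(y)\|_\infty\le\tfrac1K,\qquad\|D\Phi(x)-y\|_\infty\le\tfrac1K$$

*up to the first time, possibly infinite, at which $\|y\|_\infty=3/2$.*

For example, take $\dot\zeta_j=\mathrm i\omega_j\zeta_j+\zeta_j(1-|\zeta_j|^2)$ with $\zeta_j(0)=1$. One loop then sustains $\lfloor K/2\rfloor$ oscillators forever. Their frequencies can be chosen freely in $[-K,K]$, up to an error $O(1/K)$.

### 2.2 Open loop: representing a general input

The internal representation is described by a deterministic system indexed by trees. Set

$$G=\lceil L^{1/4}\rceil,\qquad \delta=e^{-G},\qquad p=\lceil 8L/G\rceil .$$

A *tree* is either the leaf $\bullet$ or a multiset $\alpha$ of previously formed trees, its children, of odd size $|\alpha|\le p$. We write $\alpha_\sigma$ for the multiplicity of $\sigma$ in $\alpha$, and put $\alpha!=\prod_\sigma\alpha_\sigma!$ and $\kappa^\alpha=\prod_\sigma\kappa_\sigma^{\alpha_\sigma}$. Trees have weights

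$$w(\bullet)=2\delta,\qquad w(\alpha)=\gamma L^{2(|\alpha|-1)}\prod_\sigma w(\sigma)^{\alpha_\sigma}.$$

Let $\mathcal T$ be the set of non-leaf trees of weight at least $N^{-4}$. It has $M=N^{o(1)}$ elements, whose children lie in $\mathcal T\cup\{\bullet\}$ (Appendix 4.2).

Let $\Phi_p$ be the Taylor polynomial of $\Phi$ of order $p$, and let $Z$ be a standard Gaussian variable. For $\kappa\in\mathbb R^{\mathcal T\cup\{\bullet\}}$, define

$$c_r(q)=\mathbb E\,\Phi_p^{(r)}(\sqrt q\,Z),\qquad F_\alpha(\kappa)=c_{|\alpha|}(\|\kappa\|^2)\,\frac{\kappa^\alpha}{\sqrt{\alpha!}},\qquad F=(F_\alpha)_{\alpha\in\mathcal T}.$$

The *tree system* starts from zero and obeys

$$\dot\kappa_\bullet=-\kappa_\bullet+u,\qquad \dot\kappa_\alpha=-\kappa_\alpha+gF_\alpha(\kappa)\quad(\alpha\in\mathcal T). \tag{2}$$

An input is *admissible* as long as $|\kappa_\bullet|\le2\delta$. It may be large, provided that it oscillates quickly.

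**Proposition 3.** *With high probability there are vectors $h_\alpha\in\mathbb R^N$, $\alpha\in\mathcal T$, such that the matrix $(h_\alpha^\top h_\sigma/N)$ is entrywise within $N^{-0.45}$ of the identity and the following holds. For every admissible input and every perturbation, the solution of (1) started from rest satisfies, at all times,*

$$\|x\|_\infty\le1,\qquad\Big\|\Phi(x)-\sum_{\alpha\in\mathcal T}F_\alpha(\kappa)h_\alpha\Big\|\le N^{0.1}.$$

The proof is in Appendix 4.3. It uses Gaussian conditioning [11], and the tree basis is analogous to one used for iterative algorithms on random matrices [12]. The statement holds for all inputs at once. It therefore also applies to the input that the network produces in closed loop.

### 2.3 Open loop: decoding products of internal variables

Linear combinations of the features $F_\alpha$ can be learned without knowing the connectivity.

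**Lemma 4.** *There is a deterministic list of at most $M$ admissible inputs, each of finite duration, with the following property on the event of Proposition 3. Let $x^{(j)}$ and $\kappa^{(j)}$ be the final states that they produce from rest. If $\|\beta\|_1\le N^{0.1}$, the minimizer $n$ of*

$$\sum_j\big(n^\top\Phi(x^{(j)})-\beta\cdot F(\kappa^{(j)})\big)^2+N^{0.2}\|n\|^2$$

*has $\|n\|\le N^{-1/3}$. It satisfies $|n^\top\Phi(x)-\beta\cdot F(\kappa)|\le N^{-1/4}$ at all times, for every admissible input and every perturbation.*

The same coefficients define an internal variable. For $\beta\in\mathbb R^{\mathcal T}$, we call $y=\sum_\alpha\beta_\alpha\kappa_\alpha$ a *register*, and we call $\|\beta\|_1$ its *cost*. By (2),

$$\dot y=-y+g\,\beta\cdot F(\kappa). \tag{3}$$

So any quantity that can be read out is also being integrated somewhere in the reservoir. The next lemma shows that products of registers can be read out. Put

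$$a=\kappa_\bullet/\delta,\qquad \eta=\sum_{\alpha\in\mathcal T}|\kappa_\alpha|,\qquad K=G^k.$$

Here $k$ is the least even integer above $c_0\sqrt{L/\log L}$, and $c_0$ is a small constant fixed below.

**Lemma 5.** *Let $\mu=a^jy_1\cdots y_r$, where $j\le16G$, $r\le k+3$ and $j+r$ is odd. Suppose that the costs of the registers $y_i$ have product $\Pi$. There is a vector $\beta$ of cost at most $K\Pi$ such that, under every admissible input,*

$$|\beta\cdot F(\kappa)-\mu|\le|\mu|\big(L^3\eta^2+e^{-\sqrt L\log L}\big)+K\Pi N^{-3}.$$

The two lemmas are proved in Appendices 4.4 and 4.5.

### 2.4 Closing the loop: a hierarchy of oscillators

We now build a circuit in which each register receives its instructions on its own carrier. The carriers are products of oscillators that the circuit itself sustains.

Two earlier ideas enter. Fast oscillating controls can steer a system along directions that are not directly actuated [13]. A common multi-frequency signal can program the couplings between oscillators with distinct frequencies [14]. In our setting, both the oscillators and the controlling signal must be produced by one fixed linear readout.

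Let $\varepsilon=K^{-A}$, where $A$ is a large absolute constant. The circuit has levels $\ell=0,1,2,3$, with decreasing rates $\Omega_\ell=\varepsilon^{-7(3-\ell)}$. Level 0 consists of $a$ and one register $b$. Each register $y_s$ of a higher level has its own *carrier* $\chi_s$:

| Level | Registers | Carriers |
|---|---|---|
| 1 | $8G$, paired into complex variables $\zeta_{lj}$ with $l\le4$, $j\le G$ | $\sqrt2\,\mathsf T_{2i}(a)$ for $1\le i\le8G$, where $\mathsf T_i$ are the Chebyshev polynomials |
| 2 | $2kG$, paired into complex variables $\zeta_{lj}$ with $l\le k$, $j\le G$ | distinct products $\prod_{l=1}^4\sqrt2\,\mathrm{Re}\,\zeta_{l j_l}$ of level-1 variables |
| 3 | $K$ | all products $\prod_{l=1}^k\sqrt2\,\mathrm{Re}\,\zeta_{l j_l}$ of level-2 variables |

Level 2 has enough carriers because $G^4\ge2kG$.

We want level $\ell$ to follow $\dot y_s=\Omega_\ell V_s$. On level 3 we take $V=P$. On levels 1 and 2 we take

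$$V_{lj}=\mathrm i\nu_{lj}\zeta_{lj}+\zeta_{lj}(1-|\zeta_{lj}|^2),\qquad \nu_{lj}=j(2G+1)^{l-1}\le K^2 .$$

Suppose that the oscillators of level $\ell-1$ rotate exactly on the unit circle at their assigned frequencies, with arbitrary phases. On level 0 this means $a+\mathrm ib=e^{\mathrm i(\Omega_0t+\theta)}$. Then:

> **(O)** The carriers of level $\ell$ have mean zero and are orthonormal over any interval of length $2\pi/\Omega_{\ell-1}$.

For $\ell=1$ this follows from $\mathsf T_i(\cos\theta)=\cos i\theta$. For $\ell=2,3$, expand the products into exponentials. A sum $\sum_l i_l(2G+1)^{l-1}$ with integers $|i_l|\le2G$ vanishes only if every $i_l$ vanishes. The mean of a product of at most two carriers therefore factorizes over $l$, which gives (O).

Write $\ell(s)$ for the level of register $s$, and define

$$H=1-a^2-b^2,\qquad v_s=V_s+y_s/\Omega_{\ell(s)},\qquad f=\sum_s v_s\chi_s .$$

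The circuit is

$$\begin{aligned}
\dot a&=\Omega_0\,[-b+\varepsilon aH+\varepsilon^3f],\\
\dot b&=-b+\Omega_0\,[a],\\
\dot y_s&=-y_s+\varepsilon^{-3}\Omega_{\ell(s)}\,[b\chi_s].
\end{aligned}\tag{4}$$

The carriers are even polynomials, so every bracket is odd.

We define $b$, and then the registers of levels 1, 2 and 3 in turn, by applying Lemma 5 to each monomial and using (3). The first equation is imposed by the feedback: $u$ should equal $\delta a$ plus $\delta$ times its right-hand side. Lemmas 5 and 4 turn this polynomial into a readout $n$. Applied to the individual registers of level 3, they give the rows of $D$.

It remains to check the costs. A monomial defining $b$ or a register of level 1 or 2 contains at most five registers, so these registers cost $K^{O(A)}$. Registers of level 3 cost $K^{O(Ak)}$. A feedback monomial contains at most three registers of level 3 and at most $k+3$ registers in total. All costs are therefore bounded by

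$$K^{O(Ak)}=\exp\big(O(Ak^2\log G)\big)\le N^{0.1}, \tag{5}$$

once $c_0$ is small enough in terms of $A$.

The mechanism can be read off from (4). The first equation makes $b$ the sum of a fast sinusoid and the weak signal $\varepsilon^3f$. The third multiplies this signal by one carrier and integrates. By (O), only $v_s$ survives, and $\dot y_s\approx\Omega_{\ell(s)}V_s$. Appendix 4.6 proves this uniformly in time and constructs the cue, which completes the proof of Theorem 2.

### 2.5 From cubic dynamics to rate networks

To obtain the lower bound in Theorem 1, we compute tanh by repeated use of $\Phi(2y)=2\Phi(y)/(1+\Phi(y)^2)$.

Let $d=\lfloor K^{1/15}\rfloor$, and choose $r$ with $d^5\le2^r<2d^5$. Apply Theorem 2 to

$$\dot Y_{i,0}=-Y_{i,0}+2^{-r}\sum_lW_{il}Y_{l,r},\qquad
\dot Y_{i,j}=\tfrac K2\big[2Y_{i,j-1}-Y_{i,j}(1+Y_{i,j-1}^2)\big],$$

where $i\le d$ and $1\le j\le r$. Prescribe the initial values $Y_{i,0}=2^{-r}y_{0,i}$ and $Y_{i,j}=\Phi(2^{j-r}y_{0,i})$. Unused coordinates start at zero and obey $\dot Y=-Y$.

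Let $Y$ be the resulting path, and put $y_i=2^rY_{i,0}$. While $\|Y\|_\infty\le3/2$, we have $|y_i|\le2d^2$ and $|\dot y_i|\le4d^2$. Let $E_j$ be the supremum of $|Y_{i,j}-\Phi(2^{j-r}y_i)|$ over $i$ and over this time interval. Then $E_0\le8d^62^{-3r}$.

For $j\ge1$, the variable $Y_{i,j}$ relaxes at rate at least $K/2$ towards $2Y_{i,j-1}/(1+Y_{i,j-1}^2)$, which is a 2-Lipschitz function of $Y_{i,j-1}$. Its initial error is at most $(1+2^j)/K$. Hence $E_j\le2E_{j-1}+3d^5/K$, and $E_j\le9d^{-4}$ for all $j\le r$.

It follows that $\|Y\|_\infty$ never reaches $3/2$, and that

$$\|\dot y+y-W\Phi(y)\|_\infty\le9d^{-2}+2^r/K\le1/d .$$

Multiply the decoder rows of the variables $Y_{i,0}$ by $2^r$. The resulting decoder has norm at most one, and the decoding and initial errors are at most $2^r/K\le1/d$. So the reservoir emulates size $d$.

### 2.6 The internal representation limits capacity

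The converse rests on a bound for the set of all states that the scalar channel can produce.

**Theorem 6.** *Fix $0<g<1$ and $B>0$. Consider all solutions of (1) with $\xi=0$ that start from rest, are driven by an arbitrary locally integrable input for an arbitrary time, and keep $\|x\|\le L\sqrt N$. With high probability, the states that they visit can be covered by*

$$\exp\exp\big(C(g,B)\sqrt{L\log L}\big)$$

*balls of radius $N^{-B}$.*

The proof is in Appendices 4.7 and 4.8. The theorem covers every readout and every learning rule that acts through $m$, since all of them merely generate some input $u$.

Suppose that the reservoir emulates size $d\ge4$ with $\|D\|\le N^B$. Fix $W$. The $2^d$ initial conditions $y_0\in\{\pm1\}^d$ give decoded vectors at mutual distance at least one. The corresponding states are at least $N^{-B}$ apart. Theorem 6, with $B+1$ in place of $B$, gives $d\le\exp(C\sqrt{L\log L})$. This completes the proof of Theorem 1.

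The same scale governs persistent memory. For $W=2I$ and $d\ge4$, each coordinate of $y$ started near $\pm1$ keeps its sign and has magnitude at least $1/2$ forever. One readout thus sustains $2^d$ activity patterns that stay a distance at least $1/2$ apart under every perturbation. By Theorem 6, the number of stored bits is optimal up to the constant in the exponent.

## 3 Discussion

For tanh reservoirs with $0<g<1$, one trained loop can replace a fully trained connectivity. The price is quasi-polynomial: emulating all networks of size $d$ takes $N=d^{\Theta(\log d/\log\log d)}$ random units.

Both bounds are statements about the open-loop representation, the object that Susman et al. [3] identified as decisive. They also reflect the same balance. Products of $k$ oscillators, each chosen from $G$ candidates, give $G^k$ channels. Separating these channels in frequency weakens them by a factor $G^{-O(k^2)}$. With $G$ a power of $\log N$ and polynomial precision, $k$ can reach $\sqrt{\log N/\log\log N}$. The converse shows that no other use of the input improves this order.

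The results have several limits:

- They are asymptotic, and the construction needs very large $N$. The constants $c$ and $C$ are not matched.
- The signal in the loop is a modulated carrier whose frequency and amplitude are powers of $d$. The target is seen by separate decoders.
- The regression labels are computed from the target equations. We do not claim that regression on a target trajectory alone finds these solutions.
- The tolerated noise is weak, of size $1/(\sqrt N\log N)$ per unit.
- The target equations are obeyed up to a small error. For a chaotic target, this does not imply following one exact trajectory forever.

We have not treated chaotic reservoirs. The upper bound also uses the analyticity of tanh, so threshold-linear units may have a larger capacity.

## 4 Appendix

### 4.1 Standard facts

**(F1)** For each fixed $j$, with high probability $\|J^j\|\le(j+2)g^j$ [15]. In particular $\|J\|\le3$. Choosing $j$ with $(j+2)g^j\le\gamma^j$ gives $\|J^i\|\le C\gamma^i$ for all $i$, and hence $\|e^{t(J-I)}\|\le Ce^{-(1-\gamma)t}$. Also, with high probability, $\|m\|\ge\sqrt N/2$ and $\|m\|_\infty\le L$.

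**(F2)** Let $q_1,q_2,\dots$ be orthonormal vectors, where $q_i$ is a measurable function of $m,Jq_1,\dots,Jq_{i-1}$. Then the vectors $\sqrt N Jq_i/g$ are independent standard Gaussian vectors, independent of $m$. Indeed, given the earlier products, $J$ is still an independent Gaussian matrix on the orthogonal complement of the earlier $q_i$ [11].

**(F3)** An $N\times Q$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt Q+t$, and any given row has norm at most $\sqrt Q+t$. Each bound fails with probability at most $e^{-t^2/2}$ [16].

**(F4)** A polynomial $h$ of degree at most $p$ in Gaussian variables satisfies $\mathbb Eh^4\le9^p(\mathbb Eh^2)^2$ [17].

**(F5)** We have $|\Phi|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/4$, so $|\Phi^{(r)}|\le r!(4/\pi)^r$ on the real line. For odd $r$,

$$\frac{|\Phi^{(r)}(0)|}{r!}=2\Big(\frac2\pi\Big)^{r+1}\sum_{j=1,3,5,\dots}j^{-r-1}.$$

These numbers decrease in $r$ and are at most one.

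### 4.2 Estimates for the tree system

Fix $\theta\in(0,1]$. Let $\Sigma_i$ be the sum of $w^\theta$ over trees of height at most $i$. Then

$$\Sigma_{i+1}\le(2\delta)^\theta+\gamma^\theta\sum_{r\ge1}L^{2\theta(r-1)}\Sigma_i^r .$$

Since $L^2\delta\to0$, this recursion preserves the bound $\Sigma_i\le2(2\delta)^\theta/(1-\gamma^\theta)$. Thus

$$\sum_{\text{all trees}}w^\theta\le C_\theta\,\delta^\theta. \tag{6}$$

In particular $L^2w<1$, so every tree is lighter than each of its children. Also $M\le N^{4\theta}$ for every fixed $\theta$, which means $M=N^{o(1)}$.

For odd $r\le p$, we have $c_r(q)=\sum_{r+2i\le p}\Phi^{(r+2i)}(0)\,q^i/(2^ii!)$. By (F5) and $p\le L$,

$$\hat c_r(q):=\frac{c_r(q)}{c_r(0)}=1+\sum_{i\ge1}\varrho_{r,i}q^i,\qquad|\varrho_{r,i}|\le\frac{(L^2/2)^i}{i!},\qquad|c_r(0)|\le r!\le L^{r-1}. \tag{7}$$

Consider the box $\mathcal B=\{\kappa:|\kappa_\sigma|\le w(\sigma)\text{ for all }\sigma\}$. On it, $\|\kappa\|_1\le C\delta$, $\hat c_r=1+o(1)$ and $|\hat c_r'|\le L^2$, uniformly in $r$. So every tree $\alpha$ with children in $\mathcal T\cup\{\bullet\}$ satisfies

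$$|F_\alpha(\kappa)|\le(1+o(1))\,\gamma^{-1}L^{1-|\alpha|}\,w(\alpha). \tag{8}$$

Since $g<\gamma$, the tree system stays in $\mathcal B$ under admissible inputs.

For each coordinate $\sigma$, on $\mathcal B$,

$$\sum_\alpha\Big|\frac{\partial F_\alpha}{\partial\kappa_\sigma}\Big|\le(1+o(1))\sum_{r\ge1}r(CL\delta)^{r-1}+O(L^2\delta^2)=1+o(1).$$

The first term comes from differentiating $\kappa^\alpha$ and the second from differentiating $c_{|\alpha|}$. Consequently,

$$g\|F(\kappa)-F(\kappa')\|_1\le\gamma\|\kappa-\kappa'\|_1\qquad(\kappa,\kappa'\in\mathcal B). \tag{9}$$

### 4.3 Proof of Proposition 3

**The basis.** Order $\mathcal T$ by decreasing weight, so that children precede their parents. Put $e_\bullet=m$. For each $\alpha$ in turn, define entrywise

$$h_\alpha=\frac1{\sqrt{\alpha!}}\prod_\sigma\mathrm{He}_{\alpha_\sigma}(e_\sigma),$$

where $\mathrm{He}_j$ are the monic Hermite polynomials. Gram–Schmidt produces orthogonal vectors $\tilde h_\alpha$ of norm $\sqrt N$. In case of linear dependence, choose any new direction by a fixed rule. Set $e_\alpha=J\tilde h_\alpha/g$.

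By (F2), the $e_\sigma$ are independent standard Gaussian vectors. Hence $h_\alpha^\top h_\sigma/N$ is an average of $N$ independent terms. Their mean is $\mathbf 1_{\alpha=\sigma}$, and by (F4) their variance is at most $9^p=N^{o(1)}$. Chebyshev's inequality and a union bound give the stated estimate on the Gram matrix.

Write $h_\alpha=\sum_{\sigma\preceq\alpha}R_{\sigma\alpha}\tilde h_\sigma$. The projection of $h_\alpha/\sqrt N$ onto the span of its predecessors has squared norm at most $2MN^{-0.9}$. So $R$ is entrywise within $N^{-0.44}$ of the identity.

With high probability, all $\|e_\sigma\|_\infty\le2\sqrt L$. Since $|\mathrm{He}_j(z)|=|\mathbb E(z+\mathrm iZ)^j|\le(|z|+\sqrt j)^j$, we get $\|h_\alpha\|_\infty\le L^{|\alpha|}$. This bound also holds for trees outside $\mathcal T$ whose children lie in $\mathcal T\cup\{\bullet\}$.

**An approximate solution.** Let $\bar\kappa$ start from zero and solve

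$$\bar\kappa_\bullet=\kappa_\bullet,\qquad\dot{\bar\kappa}_\sigma=-\bar\kappa_\sigma+g\sum_{\alpha\succeq\sigma}R_{\sigma\alpha}F_\alpha(\bar\kappa).$$

Only trees with $w(\alpha)\le w(\sigma)$ appear in the sum. By (8), the forcing is at most $(1+o(1))(g/\gamma)w(\sigma)<w(\sigma)$, so $\bar\kappa$ stays in $\mathcal B$.

The vector $X=\sum_\sigma\bar\kappa_\sigma e_\sigma$ has $\|X\|_\infty\le\sqrt\delta$, and it satisfies exactly

$$\dot X=-X+mu+J\sum_{\alpha\in\mathcal T}F_\alpha(\bar\kappa)h_\alpha .$$

The Hermite coefficients of a polynomial are the Gaussian means of its derivatives divided by $\alpha!$. This gives the identity $\Phi_p(X)=\sum_\alpha F_\alpha(\bar\kappa)h_\alpha$, where the sum runs over all trees with children in $\mathcal T\cup\{\bullet\}$.

By (8), the terms outside $\mathcal T$ contribute at most $CLN^{-2}\sum w^{1/2}$ to each entry. By (6), this is at most $N^{-2}$. The Taylor remainder is at most $2\delta^{p/2}\le2N^{-4}$. Therefore

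$$\Big\|\Phi(X)-\sum_{\alpha\in\mathcal T}F_\alpha(\bar\kappa)h_\alpha\Big\|\le2N^{-3/2}. \tag{10}$$

**Comparison.** Let $z=x-X$. Since $|\Phi'(t)-1|\le t^2$,

$$\|\dot z-(J-I)z\|\le3(\sqrt\delta+\|z\|)^2\|z\|+2/L .$$

Variation of constants, (F1) and a continuity argument give $\|z\|\le C/L$ for all time. In particular $\|x\|_\infty\le1$.

By (9), $\sup_t\|\kappa-\bar\kappa\|_1\le CMN^{-0.44}$. Replacing $\bar\kappa$ by $\kappa$ in (10) therefore costs at most $CMN^{0.06}$, and replacing $X$ by $x$ costs at most $C/L$. The total is below $N^{0.1}$. ∎

### 4.4 Ridge regression: proof of Lemma 4

The vectors $F(\kappa)$ reached by admissible inputs form a bounded subset of $\mathbb R^M$. From this set, choose a basis of its span whose volume is at least half the supremum. By Cramer's rule, every vector of the set is a combination of the chosen ones with coefficients in $[-2,2]$. This is a barycentric spanner [18]. The trials are inputs that reach the chosen vectors.

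The vector $n_*=\sum_\alpha\beta_\alpha h_\alpha/N$ has norm at most $2N^{-0.4}$. By Proposition 3, it fits each label within $3N^{-0.3}$. The minimum of the objective is therefore at most $13MN^{-0.6}$. So the minimizer has norm at most $4\sqrt MN^{-0.4}$ and residuals at most $4\sqrt MN^{-0.3}$.

For any admissibly driven state, write $F(\kappa)=\sum_j\lambda_jF(\kappa^{(j)})$ with $|\lambda_j|\le2$. Proposition 3 gives

$$\Big\|\Phi(x)-\sum_j\lambda_j\Phi(x^{(j)})\Big\|\le3MN^{0.1}.$$

Hence $|n^\top\Phi(x)-\beta\cdot F(\kappa)|\le20M^{3/2}N^{-0.3}\le N^{-1/4}$. ∎

### 4.5 Products of registers: proof of Lemma 5

We cancel the gain factor $\hat c_{j+r}$ with higher powers of $\kappa_\bullet$. Put $s=j+r$, $q_0=\kappa_\bullet^2$ and $i_0=\lceil G\log L\rceil$. Note that $s+2i_0\le p$. Define

$$\lambda_0=1,\qquad\lambda_i=-\sum_{l<i}\lambda_l\,\varrho_{s+2l,\,i-l}\quad(1\le i\le i_0).$$

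By (7) and $e^{1/2}-1<1$, induction gives $|\lambda_i|\le L^{2i}$.

Consider $\sum_{i\le i_0}\lambda_iq_0^i\,\hat c_{s+2i}(q_0)$. Its constant term is one. The coefficient of $q_0^l$ vanishes for $1\le l\le i_0$, and is at most $L^{2l}$ in absolute value for $l>i_0$. Since $L^2q_0\le\delta$, the sum differs from one by at most $2\delta^{i_0+1}\le e^{-\sqrt L\log L}$.

We have $0\le\|\kappa\|^2-q_0\le\eta^2$. Replacing the argument of each $\hat c$ by $\|\kappa\|^2$ therefore changes the sum by at most $L^3\eta^2$. So

$$\mu\sum_{i\le i_0}\lambda_i\,\kappa_\bullet^{2i}\,\hat c_{s+2i}(\|\kappa\|^2)$$

approximates $\mu$ with the stated relative error.

Expand the registers in $\mu$. Each resulting term is a multiple of $\hat c_{|\alpha|}\kappa^\alpha=\sqrt{\alpha!}\,F_\alpha/c_{|\alpha|}(0)$. By (F5), $\sqrt{\alpha!}/|c_{|\alpha|}(0)|$ is bounded by a constant. The coefficients of the $F_\alpha$ thus have total absolute value at most

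$$C\delta^{-j}L^{2i_0}\,\Pi=e^{O(\sqrt L)}\,\Pi\le K\Pi .$$

Finally, discard the terms with $\alpha\notin\mathcal T$. For these, (8) gives $|F_\alpha|\le N^{-3}$. ∎

### 4.6 Closed-loop averaging: proof of Theorem 2

We write $O^*(X)$ for a quantity bounded by $K^{C}X$, where the exponent $C$ is absolute. In particular, $C$ does not depend on $A$ or $c_0$. The constants are chosen in this order: first $A$, then $c_0$ as in (5), and then $N$ is taken large.

When all variables are bounded by 3, the polynomials $\chi_s$, $v_s$ and $f$ and their gradients are $O^*(1)$. The same is true of the sums of the absolute values of their monomials.

**The cue.** Define $t_3=0$ and $t_{\ell-1}=t_\ell-1/\Omega_\ell$. A pulse of duration $1/N$, ending at $t_0$, raises $a$ linearly from 0 to 1. At time $t_0$ we have $\eta\le1/N$, and all registers are $O(N^{-0.9})$.

On $[t_0,0]$ we apply the input that enforces the first equation of (4) in the tree system, with one change. For $t<t_\ell$, the field $V$ of level $\ell$ is replaced by a constant. This constant is 1 for each complex oscillator, and is $y_0$ on level 3. The cue depends only on the tree system. At $t=0$ the trained readout takes over.

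**The working region.** We argue on a time interval starting at $t_0$ on which

$$|H|\le\tfrac12,\qquad|y_s|\le2\ \text{ for all }s,\qquad\eta\le\varepsilon^{3/2}. \tag{11}$$

The input is then admissible. By Lemmas 4 and 5, the equations (4) hold with an error $O^*(\eta^2+\varepsilon^4)$ inside each bracket. A *period of level $j$* will mean any interval of length $2\pi/\Omega_j$.

**Step 1: the fastest oscillator.** From (4) and (11),

$$\dot H=\Omega_0\big[-2\varepsilon a^2H+O^*(\varepsilon^3)\big].$$

On each period of level 0, $a+\mathrm ib$ is within $O(\varepsilon)$ of a uniform rotation with squared radius at least $1/2$. The mean of $a^2$ over the period is therefore at least $1/5$. Variation of constants gives $H=O^*(\varepsilon^2)$.

Inserting this into (4) shows that, on each period of level 0 and for a suitable phase $\theta$,

$$a+\mathrm ib=e^{\mathrm i(\Omega_0t+\theta)}+O^*(\varepsilon^2),\qquad H\text{ varies by }O^*(\varepsilon^3). \tag{12}$$

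**Step 2: the remaining tree coordinates.** Let $F^0(a)$ be the value of $F$ when $\kappa_\bullet=\delta a$ and all other coordinates vanish. This map is odd, and by (9) it is 1-Lipschitz into $\ell^1$. By (12), its mean over a period of level 0 has $\ell^1$ norm $O^*(\varepsilon^2)$. Hence

$$\Big\|\int_{t_0}^te^{-(t-t')}F^0(a(t'))\,dt'\Big\|_1=O^*(\varepsilon^2).$$

Also $g\|F(\kappa)-F^0(a)\|_1\le\gamma\eta$ by (9). Integrating (2) gives $\sup\eta\le\gamma\sup\eta+O^*(\varepsilon^2)$. Thus $\eta=O^*(\varepsilon^2)$, and all errors in the brackets of (4) are $O^*(\varepsilon^4)$.

**Step 3: slower levels are nearly constant.** A register of level $\ell\ge1$ satisfies

$$\dot y_s=O^*(\varepsilon^{-3}\Omega_\ell)=O^*(\varepsilon^4\Omega_{\ell-1}). \tag{13}$$

It therefore changes by $O^*(\varepsilon^4)$ over a period of any level $j<\ell$. It is also $O^*(\varepsilon^4)$ up to time $t_{\ell-1}$.

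**Step 4: demodulation.** Say that level $j$ is *running* if, on each of its periods after $t_j$, its oscillators are within $O^*(\varepsilon)$ of unit rotations at their assigned frequencies. Level 0 is running by (12).

Assume that levels $0,\dots,\ell-1$ are running. Let $s$ belong to level $\ell$, and let $I$ be an interval after $t_{\ell-1}$ of length at most $1/\Omega_\ell$. We claim that

$$\int_I\big(\varepsilon^{-3}b\chi_s-v_s\big)\,dt=O^*(\varepsilon/\Omega_\ell). \tag{14}$$

The first equation of (4) gives

$$\varepsilon^{-3}b=f+\varepsilon^{-2}aH-\varepsilon^{-3}\dot a/\Omega_0+O^*(\varepsilon).$$

We multiply by $\chi_s$ and treat the three main terms separately.

*The term with $\dot a$.* If $\ell=1$, then $\dot a\chi_s$ is the derivative of a polynomial in $a$, and its integral is $O^*(1)$. If $\ell\ge2$, integration by parts and (13) bound the integral by $O^*(1+\varepsilon^4\Omega_0|I|)$. After multiplication by $\varepsilon^{-3}/\Omega_0$, both bounds are $O^*(\varepsilon/\Omega_\ell)$.

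*The term with $H$.* On a period of level 0, $\varepsilon^{-2}H$ is $O^*(1)$ and is constant up to $O^*(\varepsilon)$. The mean of $a\chi_s$ over that period is $O^*(\varepsilon)$. For $\ell=1$ this holds because $a\chi_s$ is an odd polynomial in $a$. For $\ell\ge2$ it holds because $\chi_s$ is nearly constant. An incomplete period contributes $O^*(1/\Omega_0)$.

*The term with $f$.* Consider a summand $v_{s'}\chi_{s'}\chi_s$, with $s'$ on level $\ell'$. Cut $I$ into periods of level $j=\min(\ell,\ell')-1$, which is running. By (13), $v_{s'}$ is constant up to $O^*(\varepsilon^4)$ on each period that does not contain the switching time $t_{\ell'}$.

- If $\ell'\ne\ell$, the slower carrier is nearly constant by (13), and the faster one has mean $O^*(\varepsilon)$ by (O).
- If $\ell'=\ell$, the mean of $\chi_{s'}\chi_s$ is $\mathbf 1_{s=s'}+O^*(\varepsilon)$ by (O).

An incomplete period and a period containing the switch contribute $O^*(1/\Omega_{\ell-1})$. Summing over the at most $2K$ registers $s'$ proves (14).

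**Step 5: the averaged equation.** By (4) and (14), the function $\Delta_s(t)=y_s(t)-\Omega_\ell\int^tV_s$ has increments $O^*(\varepsilon)$ over all such intervals $I$. Define a smoothed copy of level $\ell$ by

$$\dot{\tilde y}_s=\Omega_\ell\,(V_s+y_s-\tilde y_s),\qquad\tilde y_s(t_{\ell-1})=y_s(t_{\ell-1}).$$

Integrating by parts on consecutive intervals of length $1/\Omega_\ell$ gives

$$y_s(t)-\tilde y_s(t)=\int_{t_{\ell-1}}^te^{-\Omega_\ell(t-t')}\,d\Delta_s(t')=O^*(\varepsilon).$$

Since $V$ has Lipschitz constant $O^*(1)$,

$$\dot{\tilde y}=\Omega_\ell\big[V(\tilde y)+O^*(\varepsilon)\big]. \tag{15}$$

On $[t_{\ell-1},t_\ell]$ the field $V$ is the constant chosen in the cue. Up to $O^*(\varepsilon)$, the path $\tilde y$ thus moves along a straight line from zero to its prescribed initial value.

For $\ell=1,2$ and $t\ge t_\ell$, write an oscillator of (15) as $\rho e^{\mathrm i\theta}$. Then

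$$\dot\rho=\Omega_\ell[\rho(1-\rho^2)+O^*(\varepsilon)],\qquad\dot\theta=\Omega_\ell[\nu+O^*(\varepsilon)/\rho].$$

So $\rho=1+O^*(\varepsilon)$ at all later times, and level $\ell$ is running. Steps 4 and 5 therefore apply successively to $\ell=1,2,3$.

**Conclusion.** Only three rounds were used, so all hidden exponents are absolute. Choose $A$ so large that every $O^*(\varepsilon)$ above is at most $1/(2K)$, and the bound of Step 2 is below $\varepsilon^{3/2}/2$.

All inequalities in (11) then hold strictly as long as the level-3 path has $\|\tilde y\|_\infty\le3/2$. By continuity, they persist until that path reaches the value $3/2$.

Since $\Omega_3=1$, equation (15) is the required equation for this path. The decoder returns the level-3 registers with error $O^*(\varepsilon^4)$, and $\|D\|\le\sqrt KN^{-1/3}\le N^{-1/4}$. Proposition 3 gives $\|x\|_\infty\le1$, both during and after the cue. ∎

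### 4.7 Covering the states reached in logarithmic time

The remaining two sections are independent of the construction above, and reuse some of its letters.

Write $x=ma+v$, where $\dot a=-a+u$ and $a$ starts at zero. Then

$$\dot v=-v+J\Phi(ma(t)+v). \tag{16}$$

By (F1), $\|v\|\le3\sqrt N$. The bound $\|x\|\le L\sqrt N$ therefore implies $|a|\le3L$. From now on, a *control* is any measurable function $a$ with values in $[-3L,3L]$.

Fix integers $0<T_1<T=O(L)$ and a number $\rho\in(0,1]$. A *run* is a solution of (16) on $[0,T]$ that starts at zero. It may receive one kick at time $T-T_1$, which adds $\rho$ to one coordinate of $v$.

**Lemma 7.** *For each fixed $B'$, the following statements hold with high probability.*

*(a) The endpoints of all runs are covered by $\exp\exp(O(\sqrt{L\log L}))$ balls of radius $N^{-B'}$.*

*(b) For any two runs there is a matrix $\tilde J$ with $\|\tilde J\|\le\gamma$ such that replacing $J$ by $\tilde J$ moves each endpoint by at most $N^{-B'}$.*

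Part (b) is needed because $\|J\|\approx2g$ can exceed one. The proof uses the Chen–Fliess expansion [19], which was applied to complexity bounds for neural differential equations in [20].

**Reduction to finitely many vector fields.** Cut $[-3L,3L]$ into $\lceil24L^2\rceil$ equal intervals. On each, interpolate in $a$ at $\lceil L^2\rceil$ Chebyshev nodes. This gives at most $L^5$ nodes $a_l$, and functions $\psi_l$ with $\sum_l\psi_l=1$ and $\sum_l|\psi_l|\le L$. By (F5) and the interpolation remainder formula, every real $v$ satisfies

$$\Big\|\Phi(ma+v)-\sum_l\psi_l(a)\Phi(ma_l+v)\Big\|_\infty\le e^{-L^2}. \tag{17}$$

**Expansion on a short step.** Let $C_1$ be a large constant, and put

$$r=\big\lceil C_1\sqrt{L/\log L}\,\big\rceil,\qquad S=\lceil L\rceil^{6r},\qquad\tau=S^{-5}.$$

Then $S=\exp O(\sqrt{L\log L})$ and $N^{6C_1^2}\le S^r\le N^{O(1)}$.

For a matrix $\Gamma$ and a complex parameter $s$, consider on a step of length $\tau$ the equation

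$$\dot v=s\sum_l\psi_l(a(t))\big[-v+\Gamma\Phi(ma_l+v)\big],\qquad v(0)=v_\emptyset . \tag{18}$$

For words $w$ in the letters $l$, let $I_\emptyset=1$ and $I_{wl}(t)=\int_0^tI_w\,\psi_l(a)\,dt'$. The power series in $s$ take the form

$$v=\sum_ws^{|w|}I_wv_w,\qquad\Phi(ma_l+v)=\sum_ws^{|w|}I_w\varphi_{wl},$$

where

$$v_{wl}=-v_w+\Gamma\varphi_{wl},\qquad\varphi_{wl}=\sum_\pi\Phi^{(|\pi|)}(ma_l+v_\emptyset)\prod_{b\in\pi}v_{w|b}. \tag{19}$$

Here $\pi$ runs over the set partitions of the positions of $w$, the word $w|b$ is the subword on the block $b$, and products are entrywise. These identities follow from Taylor's formula and the shuffle rule for products of iterated integrals. Each non-empty word requires just one multiplication by $\Gamma$.

If $\|\Gamma\|\le3$ and $\|v_\emptyset\|\le N$, induction in (19) gives the crude bound $\|v_w\|\le N^{2|w|}$ for $1\le|w|\le r$. This uses that the number of partitions and the derivatives of $\Phi$ involved are $N^{o(1)}$.

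**Codes.** We have $|I_w(\tau)|\le(L\tau)^{|w|}\le1$. The *code* of a run records its kick and, for each of its $T/\tau$ steps, the numbers $I_w(\tau)$ with $1\le|w|\le r$, rounded to multiples of $e^{-L^2}$. It contains $Q\le2TS^5L^{5r}\le S^6/L^3$ numbers. So there are at most $e^{S^6}$ codes.

A code defines a computation. Start from zero. At each step, replace the current point $v_\emptyset$ by $\sum_{|w|\le r}I_wv_w$, using the rounded coefficients and $\Gamma=J$. Add the kick when it is due. This computation accesses $J$ only through $Q$ successive products $J\varphi_{wl}$.

**A well-behaved substitute for $J$.** Fix two codes and perform both computations. Orthonormalize the queried vectors in order, choosing a new direction by a fixed rule whenever a query depends linearly on the earlier ones. Let $U$ be the resulting $N\times2Q$ matrix, and put $\tilde J=JUU^\top$.

By (F2), $\sqrt NJU/g$ is a standard Gaussian matrix. Apply (F3) with $t=3S^3$, and take a union bound over all rows and all pairs of codes. With high probability, every pair satisfies

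$$\|\tilde J\|\le g\big(1+4S^3/\sqrt N\big)\le\gamma,\qquad\|\tilde Jz\|_\infty\le4S^3\|z\|_\infty\quad\text{for all }z. \tag{20}$$

Both computations are unchanged if $J$ is replaced by $\tilde J$, since the two matrices agree on the range of $U$.

**Accuracy of the computation.** Take a run with one of these two codes. Let $\hat v$ solve (18) with $s=1$ and $\Gamma=\tilde J$, restarted at each step from the computed point. Assume inductively that this point has sup norm at most $5S^3$.

On the complex polydisc of radius $1/2$ around it, (F5) and (20) bound the vector field of (18) by $10LS^3|s|$. For $|s|\le S$, the solution moves by at most $10L/S<1/2$ during the step. It therefore stays in the polydisc and is analytic in $s$. By Cauchy's estimate, the terms of order at least $r$ in either power series have absolute sum at most $2S^{-r}$ in each entry at $s=1$. This has two consequences.

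- Apart from the kick, the jump of $\hat v$ at the next restart has norm at most $3\sqrt NS^{-r}$. The rounding errors are negligible by the crude bound on $v_w$.
- By (17), $\Phi(ma+\hat v)$ stays within $3L\sqrt NS^{-r}$ of the range of $U$.

Hence $\hat v$ solves (16), with either $J$ or $\tilde J$, up to jumps and integrated errors of total norm at most $NS^{-r}$. The version with $\tilde J$ and (20) give $\|\hat v\|_\infty\le4S^3+2$, which closes the induction.

By Gronwall's inequality, the exact endpoints for both $J$ and $\tilde J$ lie within $e^{2T}NS^{-r}$ of the computed endpoint. For large $C_1$, this is at most $N^{-B'}/2$. There is one computed endpoint per code, so (a) and (b) follow. ∎

### 4.8 Extension to all times: proof of Theorem 6

Let $\mathcal R_t$ be the set of points reached by (16) from zero in time $t$, without kicks. These sets increase with $t$, because the control $a=0$ keeps the system at rest.

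Put $T_1=\lceil2L/(1-\gamma)\rceil$. If $J$ is replaced by a matrix of norm at most $\gamma$, then (16) contracts distances by a factor at most $N^{-2}$ in time $T_1$.

For $J$ itself, Gronwall's inequality bounds the second derivative of every time-$T_1$ flow map $\Psi$ by $N^{C_2}$, where $C_2=C_2(g)$. Set $\rho=N^{-B-C_2-2}$. Choose a constant integer $j\ge2$ with $\sqrt N\,N^{-2(j-1)}\le\rho/4$. Apply Lemma 7 with $T=jT_1$ and $N^{-B'}=\rho^2$.

*The beginning of a run is forgotten.* Compare a run with the one whose control is set to zero on $[0,T_1]$ and is otherwise the same. By Lemma 7(b) and contraction, their endpoints differ by at most $\rho/4+2\rho^2$. So every point of $\mathcal R_T$ lies within $\rho/2$ of $\mathcal R_{T-T_1}$.

*Small errors decay.* Let $v\in\mathcal R_{T-T_1}$, and let $\Psi$ be any time-$T_1$ flow map. Apply Lemma 7(b) to the runs through $v$ with and without a kick along a coordinate vector $e$. This gives

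$$\|\Psi(v+\rho e)-\Psi(v)\|\le N^{-2}\rho+2\rho^2 .$$

Each column of the Jacobian of $\Psi$ at $v$ therefore has norm at most $N^{-2}+2\rho+N^{C_2}\rho\le4N^{-2}$. The Jacobian has operator norm at most $4N^{-3/2}$. By the bound on the second derivative, $\Psi$ is $\tfrac12$-Lipschitz on the ball of radius $\rho$ around $v$.

Now take any point within $\rho$ of $\mathcal R_{T-T_1}$. By the second statement, its image under $\Psi$ is within $\rho/2$ of $\mathcal R_T$. By the first, that image is again within $\rho$ of $\mathcal R_{T-T_1}$. Induction shows that every $\mathcal R_t$ lies within $\rho$ of $\mathcal R_{T-T_1}\subset\mathcal R_T$.

Lemma 7(a) now covers $\bigcup_t\mathcal R_t$ by $\exp\exp(O(\sqrt{L\log L}))$ balls of radius $2\rho$. To cover the states $x=ma+v$, also round $a\in[-3L,3L]$ to a multiple of $N^{-B-1}$. This multiplies the number of balls by a power of $N$, and leaves their radius below $N^{-B}$. ∎
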